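# Generalized Fused-Lasso on Arbitrary Graphs: Minimax Rates and the Price of a Fused Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viallon, Lambert-Lacroix, Höfling and Picard asked whether the number $p_0$ of non-zero coefficients in the prediction bound $p_0\log(p)/n$ can be replaced by the number $s_0$ of connected groups of equal non-zero coefficients. We answer this question for every graph $G$, in the Gaussian linear model with a well-conditioned design. Up to constants, the best bound linear in $s_0$ is $s_0\,\omega(G)/n$, where $\omega(G)$ is $\log p$ plus a weighted count of ears, and it is attained in polynomial time. We also find the minimax rate as a function of both $s_0$ and $p_0$: up to constants on a class of graphs that includes all planar graphs and unions of cliques, and up to $\log\log p$ on all graphs. Finally, we construct a convex Generalized Fused-Lasso with fixed long-range weights. Under normalization and restricted strong convexity conditions on the design, it achieves $s_0\log(p)/n$ on the chain, in linear and logistic regression, whatever the spacing and size of the jumps. On general graphs it matches rates known for non-convex methods.

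## 1 Introduction

Consider the regression of a response on $p$ covariates from $n$ observations. If only $p_0$ coefficients are non-zero, the Lasso has prediction error of order $p_0\log(p)/n$ under a restricted eigenvalue condition (Bickel et al., 2009). The Fused-Lasso (Tibshirani et al., 2005) also penalizes differences of successive coefficients, and its generalized version (Höfling et al., 2010) penalizes differences along a graph $G$.

Viallon et al. (2013) proved that, for fixed $p$, the Adaptive Generalized Fused-Lasso behaves as if there were only $s_0$ parameters, one for each connected group of equal non-zero coefficients. They singled out as the main open question whether a non-asymptotic bound of order $s_0\log(p)/n$ holds, and expected a positive answer.

Later work has mostly used another measure of complexity, the number $e_0$ of edges joining unequal coefficients. For total variation penalties, fast rates require spectral conditions on $G$ (Hütter and Rigollet, 2016) or well-separated jumps (Guntuboyina et al., 2020). Fan and Guan (2018) showed that, without separation, the total squared error on the chain can be of order $\sqrt{e_0p}$, up to logarithms. For direct observations, they obtained minimax rates with $\ell_0$ penalties weighted by effective resistances. In regression, Xu et al. (2020) reached $e_0\log(1+p/e_0)/n$ with a non-convex algorithm tuned to $e_0$. As they point out, Haar wavelet methods lose a further logarithm.

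A second line of work assumes that the support has few connected components. Upper bounds are due to Huang et al. (2011) and Hegde et al. (2015), and lower bounds for particular graphs to Barik et al. (2017). Kranakis et al. (1997) related the VC dimension of connected sets to spanning trees with many leaves. These results do not decide, for a given graph, whether a group costs $\log p$.

In this paper we determine that cost. Section 2 introduces the relevant graph quantities and a weighted penalty. Section 3 gives the minimax results, for well-conditioned Gaussian linear models, and the oracle inequality for the convex estimator, under restricted strong convexity. Section 4 treats Joint Modeling and other examples. In particular, on grids and complete graphs no estimator satisfies the conjectured inequality. Proofs are in the Appendix.

## 2 Fused groups in linear and logistic models

### 2.1 Model and loss functions

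Let $X$ be a fixed $n\times p$ matrix with rows $x_i^\top$. In the linear model, $Y=X\beta^*+\sigma\epsilon$ with $\epsilon\sim N(0,I_n)$, and the loss is $\mathcal L(\beta)=\frac12\|Y-X\beta\|^2$. In the logistic model, the $Y_i$ are independent Bernoulli variables with log-odds $x_i^\top\beta^*$, the loss is
$$\mathcal L(\beta)=\sum_i\{\log(1+e^{x_i^\top\beta})-Y_ix_i^\top\beta\},$$
and we put $\sigma=1$.

Let $G=(V,E)$ be any simple graph on $V=\{1,\dots,p\}$. An intercept can be included as an isolated vertex. The *groups* of $\beta$ are the connected components of the sets $\{j:\beta_j=a\}$, $a\ne0$. Write $s_0(\beta)$ for their number and $p_0(\beta)$ for the size of the support. For $1\le s\le k\le p$, set
$$\Theta(s,k)=\{\beta:s_0(\beta)\le s,\ p_0(\beta)\le k\},$$
and, in the linear model,
$$R(s,k)=\inf_{\hat\beta}\sup_{\beta^*\in\Theta(s,k)}\frac1n\mathbb E\|X(\hat\beta-\beta^*)\|^2 .$$
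Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and universal.

### 2.2 Boundaries, ears and threads

Let $\mathcal A(s,k)$ be the family of sets of at most $k$ vertices that induce at most $s$ components. The boundary $\partial A$ consists of the vertices outside $A$ with a neighbor in $A$. An *ear* of $A$ is a path outside $A$ with both ends in $\partial A$. A single vertex of $\partial A$ counts as an ear. Define
$$\nu(s,k)=\max_{A\in\mathcal A(s,k)}|\partial A|,\qquad \eta(s,k)=\max\sum_i\log(1+|D_i|).$$
The second maximum is over $A\in\mathcal A(s,k)$ and vertex-disjoint ears $D_i$ of $A$ with $|A|+\sum_i|D_i|\le k$, where $|\cdot|$ counts vertices. Our rates are
$$\psi(s,k)=s\log\frac{ep}{s}+k\log\Big(1+\frac{\nu(s,k)}k\Big)+\eta(s,k),\qquad \omega(G)=\log(ep)+\eta(1,p).$$
The three terms of $\psi$ pay for locating the groups, for deciding which neighbors belong to them, and for locating short gaps that do not disconnect them.

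The *junctions* are the vertices of degree at least three, together with one vertex from each component of $G$ that is a cycle. Deleting them leaves disjoint paths, called *threads*. Let $t_G$ be the largest size of a thread, or $1$ if there is none. Let $d_G$ be the largest ratio of edges to vertices in a subgraph.

### 2.3 A Generalized Fused-Lasso penalty with long-range weights

Let $o:V\to\{1,\dots,p\}$ be an ordering of the vertices. An *interval* of $o$ is a set of consecutive vertices. Let $J_o(\beta)$ be the number of maximal intervals on which $\beta$ is constant and non-zero. Given a probability distribution $\mu$ on orderings, usually a point mass, define
$$f(\beta)=\sum_jw^{(1)}_j|\beta_j|+\sum_{j<\ell}w^{(2)}_{j\ell}|\beta_j-\beta_\ell|,\tag{1}$$
$$w^{(1)}_j=\mathbb E_\mu\sum_{i\in\mathbb Z\setminus[1,p]}|i-o(j)|^{-3/2},\qquad w^{(2)}_{j\ell}=\mathbb E_\mu|o(j)-o(\ell)|^{-3/2}.$$
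All pairs are penalized, and $G$ enters through the choice of $\mu$. The weights do not depend on the data. For one ordering, $f$ is a discrete form of the classical $W^{1/2,1}$ seminorm, or fractional perimeter (Caffarelli et al., 2010).

## 3 Theoretical results

For the minimax results we use the following assumption, with $\kappa\ge1$.

- **A1.** $\kappa^{-1}\|u\|^2\le\|Xu\|^2/n\le\kappa\|u\|^2$ whenever $u$ is a difference of two elements of $\Theta(s,k)$.

It follows from bounds on the $2k$-sparse eigenvalues, so it allows $p\gg n$.

**Theorem 1.** *In the linear model under A1, for every graph and all $1\le s\le k\le p$,*
$$\frac{c}{\kappa^2}\,\frac{\sigma^2}n\psi(s,k)\le R(s,k)\le C\kappa^2\Lambda\,\frac{\sigma^2}n\psi(s,k),\qquad \Lambda=\log\big(2+\min\{s,d_G,\log t_G\}\big).$$

The bounds match on planar graphs, graphs of bounded degree and graphs without long threads. They match on all graphs when $s$ is bounded. Always $\Lambda\le\log(2+\log p)$, and Section 6.2 gives a graph on which a factor of this order is needed. The next result has no such factor.

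**Theorem 2.** *Consider the linear model, with all eigenvalues of $X^\top X/n$ in $[\kappa^{-1},\kappa]$. Let $G$ be any graph.*

*(i) For every estimator there is a $\beta^*$ with $s_0(\beta^*)\le1$ such that, with probability at least $1/7$,*
$$\frac1n\|X(\hat\beta-\beta^*)\|^2\ge \frac{c\,\sigma^2}{\kappa^2}\,\frac{\omega(G)}n .$$

*(ii) There is an estimator, computable from $(G,X,Y,\sigma,\kappa)$ in polynomially many operations, such that for all $\beta^*$ and $x>0$, with probability at least $1-e^{1-x}$,*
$$\frac1n\|X(\hat\beta-\beta^*)\|^2\le C\kappa^2\sigma^2\,\frac{s_0(\beta^*)\,\omega(G)+x}n .$$

Thus, for bounded $\kappa$, **a bound of order $s_0\log(p)/n$ is attainable on a family of graphs if and only if $\eta(1,p)=O(\log p)$.**

We now turn to the convex penalty (1). Fix $J\in[1,p]$ with $J\ge\mathbb E_\mu J_o(\beta^*)$, and fix $L\ge\log(ep/J)$. Let $f'(u)$ be the directional derivative of $f$ at $\beta^*$, and put
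$$\|u\|_X=\max\{\|u\|,\|Xu\|/\sqrt n\},\qquad \mathcal B(u)=\mathcal L(\beta^*+u)-\mathcal L(\beta^*)-\nabla\mathcal L(\beta^*)^\top u .$$
We use the following forms of column normalization and restricted strong convexity (Negahban et al., 2012), with $\kappa\ge1$, $\phi>0$ and $\delta\in(0,\infty]$.

- **A2.** $\|X\mathbf 1_I\|^2\le\kappa n|I|$ for every interval $I$ of every ordering charged by $\mu$.
- **A3.** $\mathcal B(u)\ge\phi n\|u\|_X^2$ whenever $f'(u)\le\sqrt J\|u\|_X$ and $\|u\|_X\le\delta$.

**Theorem 3.** *There is a universal $K_0$ with the following property. In the linear or logistic model under A2 and A3, let $\hat\beta$ minimize $\mathcal L+\lambda f$, where $\lambda=K\sigma\sqrt{\kappa nL}$ and $K\ge K_0$. Then, with probability at least $1-e^{-JL}$,*
$$\|\hat\beta-\beta^*\|_X^2\le\frac{CK^2\kappa\sigma^2}{\phi^2}\,\frac{JL}n,$$
*provided that the right-hand side is less than $\delta^2$.*

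Note that $JL\ge\log(ep)$. The choice $L=\log(ep)$ needs no knowledge of $J$. The assumptions hold in the usual settings.

**Proposition 4.** *(i) In the setting of Theorem 2, A2 and A3 hold with $\phi=1/(2\kappa)$ and $\delta=\infty$.*

*(ii) Let the $x_i$ be independent $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[\kappa_0^{-1},\kappa_0]$, and let $\mu$ charge at most $p^2$ orderings. In the logistic case assume $\|\beta^*\|\le b$. If $n\ge CJL$, then A2 and A3 hold with probability at least $1-Ce^{-cn}$, with $\kappa=2\kappa_0$, $\phi=c$, and $\delta=\infty$ (linear) or $\delta=1$ (logistic). Here $c$ and $C$ depend only on $\kappa_0$ and $b$.*

To choose $\mu$, we borrow the depth-first ordering of Madrid Padilla et al. (2018). Visit the components in turn by depth-first search, starting at a junction, or at an end if the component is a path. Below, $s_0$, $p_0$ and $e_0$ refer to $\beta^*\ne0$.

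**Corollary 5.** *(i) For the depth-first ordering, one may take*
$$J=\min\{p_0,\ 4s_0+160\,\nu(s_0,p_0),\ s_0+2e_0\}\le C\psi(s_0,p_0)$$
*in Theorem 3. On the chain one may take $J=s_0$.*

*(ii) Let $G$ be connected, with effective resistances $r_{j\ell}$. There is a $\mu$ charging at most $p^2$ orderings, and depending only on $G$, for which one may take $J=\min\{p,1+2S\}$ whenever $\sum_{(j,\ell)\in E}r_{j\ell}\mathbf 1\{\beta_j^*\ne\beta_\ell^*\}\le S$.*

In the setting of Theorem 2, a single convex estimator is therefore within a factor $\log p$ of the minimax risk on any given graph, for all $(s,k)$ at once. On the chain it satisfies the conjectured inequality. With $L=\log(ep/J)$, part (i) gives the rate of Xu et al. (2020) on connected graphs. Part (ii) then gives $S\log(ep/S)/n$ for $4\le S\le p-1$, the rate that Fan and Guan (2018) proved minimax for direct observations.

## 4 Application to Joint Modeling and other graphs

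In the Joint Modeling framework of Viallon et al. (2013), with $q$ covariates and $N\ge2$ strata, $G$ consists of $q$ cliques or $q$ stars on $N$ vertices each. The following table gives orders of magnitude for bounded $\kappa$.

| Graph | $nR(s,k)/\sigma^2$ | $\omega(G)$ |
|---|---|---|
| Chain | $s\log(ep/s)$ | $\log(ep)$ |
| Square grid | $s\log(ep/s)+k$ | $p$ |
| Complete graph | $k\log(ep/k)$ | $p$ |
| $q$ cliques or $q$ stars | $s\log(ep/s)+k\log(1+\min\{sN,p\}/k)$ | $\log(ep)+N$ |

On the chain, $\nu\le2s$, so there are at most $2s$ disjoint ears and concavity bounds $\eta$. In the other rows $t_G$ is bounded. By Lemma 7 below, a set in $\mathcal A(s,k)$ then has size $O(s+\min\{k,\nu\})$, so $\eta$ is dominated by the other terms of $\psi$. On the grid this also gives $k\le C(s+\nu)$, while $\nu\le4k$. For cliques and stars, $\nu=\min\{s,q\}(N-1)$. The last column follows from $\omega\asymp\psi(1,p)$, which holds because $\eta(1,p)\ge\nu(1,p)\log2$.

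Cliques and stars thus have the same minimax rate, and the conjectured inequality is attainable exactly when there are $O(\log p)$ strata.

Boundaries alone do not determine the answer. In a tree, every ear of a connected set is a single vertex. Hence $\lceil\log p\rceil$ paths of equal length glued at one end give $\omega\asymp\log p$. If the other ends are glued too, $\nu(1,p)$ keeps the same order, but $\omega\asymp\log^2p$.

## 5 Discussion

Whether $s_0$ is the right measure of complexity depends on the graph. On grids and cliques, a single group can take so many shapes that no estimator achieves $s_0\log(p)/n$. These are worst-case statements. Fusion remains useful when few edges join unequal coefficients, as Corollary 5 shows.

Our positive results concern new estimators. We have not analyzed maximum-likelihood weights on the graphs where the conjectured bound is attainable. The upper bound of Theorem 1 uses least squares over $\Theta(s,k)$, for which we claim no efficient algorithm. The lower bounds concern the linear model only.

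## 6 Appendix

### 6.1 Three lemmas on graphs

**Lemma 6.** *For all $s,k\ge1$, we have $\nu(s,2k)\le4\nu(s,k)$ and $\eta(s,2k)\le C\{\eta(s,k)+\log(ep)\}$.*

*Proof.* Let $A\in\mathcal A(s,2k)$. Walk around a spanning tree of each component in turn. This lists $A$ in a sequence of length at most $4k$, and every substring induces at most $s$ components. Cutting the sequence into at most four substrings of length at most $k$ proves the first claim.

For the second, assume $k\ge4$, since otherwise $\eta(s,2k)\le6$. Take $A$ and ears attaining $\eta(s,2k)$. Cut the sequence into at most 32 substrings $S_a$ of length at most $k/4$. Discard the ears with more than $k/4$ vertices, of which there are fewer than eight. Pack the others into at most nine bins, each of total size at most $k/2$.

Classify each ear by its bin and by a pair $(a,b)$ such that its ends have neighbors in $S_a$ and $S_b$ respectively. One class carries a constant fraction of the remaining sum $\sum\log(1+|D_i|)$. Its members are ears of $A'=S_a\cup S_b$, and together with $A'$ they use at most $k$ vertices.

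If $a=b$, then $A'$ has at most $s$ components. If $a\ne b$, at most one component of $A$ meets both substrings, so $A'$ has at most $s+1$ components. If it has $s+1$, none of them meets both substrings, and absorbing one ear of the class into $A'$ merges two of them. In all we have lost at most nine ears, each contributing at most $\log(1+p)$. ∎

From now on $\nu=\nu(s,k)$, $\psi=\psi(s,k)$ and
$$m=\min\{k,4s+160\nu\}\le C\psi .$$
Given $\beta\in\Theta(s,k)$ with support $A$, choose a forest $F$ made of one spanning tree for each group. The *runs* of $\beta$ are the junctions in $A$, taken as singletons, and the components left when the junctions are deleted from $F$. Each run of the second type is a subpath of a thread on which $\beta$ is constant.

The next lemma is a local form of the fact that graphs with many vertices of degree at least three have spanning trees with many leaves (Kleitman and West, 1991).

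**Lemma 7.** *There are at most $m$ runs.*

*Proof.* There are at most $k$ runs, so assume $\nu<k$. Then $A^+=A\cup\partial A\in\mathcal A(s,2k)$. Every forest $F'$ in $G[A^+]$ satisfies
$$\sum_v(\deg_{F'}v-2)_+\le4\nu.\tag{2}$$
To see this, extend $F'$ to a spanning forest of $G[A^+]$ with at most $s$ trees, and root each tree. The sum is at most the number of non-root leaves. These lie in the boundary of the set obtained by deleting them, so there are at most $\nu(s,2k)\le4\nu$.

Let $B$ be the set of vertices of $A$ with degree at least three in $G$. Take a maximal family of vertex-disjoint three-edge stars centered in $B$, and let $U$ be its vertex set. By (2), $|U|\le16\nu$. By maximality, each vertex of $B\setminus U$ has a neighbor in $U$. Joining it to one such neighbor gives a forest, so (2) yields $|B\setminus U|-2|U|\le4\nu$. Hence $|B|\le52\nu$, and $A$ contains $b\le s+52\nu$ junctions.

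Deleting these from $F$ leaves at most $s+2b+4\nu$ components, again by (2). The number of runs is at most $s+3b+4\nu\le4s+160\nu$. ∎

Cut each thread $T$ into two subpaths with $\lfloor|T|/2\rfloor$ and $\lceil|T|/2\rceil$ vertices. The non-empty ones are called *windows*.

**Lemma 8.** *The threads that meet $A$ can be divided into three kinds.*

*(a) At most $s$ threads, containing at most $3s$ runs in total.*

*(b) Threads with exactly two runs, one at each end. These satisfy $\sum_T\log(1+|T|)\le\eta(s,2k)$.*

*(c) Threads in which each window either misses $A$, or meets it in an initial or final segment. This segment lies in the group of a junction adjacent to the thread, called its anchor.*

*Proof.* A run in a thread is either a whole group or is joined in $F$ to a junction. In the latter case it contains an end of the thread, so each thread has at most two such runs. Let kind (a) consist of the threads containing a whole group. Among the others, let kind (b) consist of those with two runs, one of which has more than $|T|/2$ vertices. The rest have one run, or two runs confined to their own windows, and satisfy (c).

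Each run in a thread of kind (b) is attached to the rest of $F$ by a single edge. Removing these runs from $A$ therefore leaves a set $A'$ with at most $s$ components. The threads of kind (b) are ears of $A'$, and $|A'|+\sum_T|T|\le2k$. ∎

### 6.2 Proof of the lower bounds

**Lemma 9.** *Assume A1. Let $v_{ij}$, $1\le i\le r$, $0\le j\le M_i$, be vectors whose supports are disjoint for different $i$, where $M_i\ge1$. Suppose that $\|v_{ij}-v_{ij'}\|^2\asymp\log(1+M_i)$ for $j\ne j'$, and that all vectors $\beta^0+\sum_iv_{ij_i}$ lie in $\Theta(s,k)$. Then for every estimator there is a $\beta^*\in\Theta(s,k)$ such that, with probability at least $1/7$,*
$$\|X(\hat\beta-\beta^*)\|^2\ge c\kappa^{-2}\sigma^2\sum_i\log(1+M_i).$$

*Proof.* Multiply the family by $a$, where $a^2=c\sigma^2/(\kappa n)$, and draw the $j_i$ independently and uniformly. Replace $\hat\beta$ by a nearest member of the family in prediction distance, with indices $\hat j_i$. This multiplies the squared error by at most four.

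Given the other indices, the Kullback–Leibler divergences between the values of $j_i$ are at most $\frac1{10}\log(1+M_i)$ for small $c$. Fano's inequality, or Pinsker's when $M_i=1$, gives $\mathbb P(\hat j_i\ne j_i)\ge1/4$. So $\sum_i\log(1+M_i)\mathbf 1\{\hat j_i\ne j_i\}$ has mean at least a quarter of its largest possible value. It is therefore at least an eighth of that value with probability at least $1/7$. Now apply the lower bound in A1. ∎

We apply the lemma three times, with $v_{i0}=0$.

*First term of $\psi$.* Take $\beta^0=0$ and $s$ disjoint sets of $M=\lfloor p/s\rfloor$ vertices. Let $v_{ij}$ be $\sqrt{\log(1+M)}$ times the indicator of the $j$th vertex of the $i$th set.

*Second term.* If $k=1$ or $\nu=0$, it is dominated by the first. Otherwise Lemma 6 gives $A\in\mathcal A(s,\lfloor k/2\rfloor)$ with $|\partial A|\ge\nu/16$. Take $r=\min\{\lfloor k/2\rfloor,|\partial A|\}$ disjoint subsets of $\partial A$ of size $M=\lfloor|\partial A|/r\rfloor$. Define $v_{ij}$ as before, and set $\beta^0=\sqrt{\log(1+M)}\,\mathbf 1_A$. Then $r\log(1+M)\ge ck\log(1+\nu/k)$.

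*Third term.* Take $A$ and ears $D_i$ attaining $\eta(s,k)$, and let $\beta^0$ be the indicator of their union. In $D_i$ choose $M_i=\lfloor|D_i|/\ell_i\rfloor$ disjoint subpaths of size $\ell_i=\lceil\log(1+|D_i|)\rceil$. Let $-v_{ij}$ be their indicators. Deleting one subpath leaves the rest of the ear attached to $A$, and $\log(1+M_i)\asymp\ell_i$.

This proves the lower bound of Theorem 1. The case $s=1$, $k=p$ proves Theorem 2(i).

*The factor $\Lambda$ cannot be removed.* Take $q$ paths of $q$ vertices and join their first vertices into a clique. Let $s=\lfloor\log_2q\rfloor$ and $k=p=q^2$. Then $\nu\le q+2s$. An ear with at least two vertices that leaves the clique must end just before a component of $A$ lying further along that path. There are at most $s$ such ears, so $\psi\le Cq$.

For $1\le j\le s$, let $v_{ij}$ equal $2^{-j/2}\sqrt{\log(1+s)}$ on the first $2^j$ vertices of path $i$. Lemma 9 with $\beta^0=0$ gives a lower bound of order $q\log s\asymp q\log\log p$. The mechanism is the iterated logarithm for a single change point (Gao et al., 2020).

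### 6.3 A Gaussian bound

Fix any $\theta^*\in\mathbb R^p$. For $g\sim N(0,I_p)$ and $\mathcal M\subset\mathbb R^p$, put
$$\Gamma(\mathcal M)=\sup_{\theta\in\mathcal M}\Big\{2\langle g,\theta-\theta^*\rangle-\tfrac12\|\theta-\theta^*\|^2\Big\}.$$

For $N\ge1$ let $j_N=\lceil\log_2N\rceil$. The *ranges for length $N$* are the sets
$$\{|a|\le2^{-j_N}\},\qquad\{2^j\le|a|\le2^{j+1}\}\quad(-j_N\le j<j_N),\qquad\{|a|\ge2^{j_N}\}.$$
There are $2j_N+2\le2N$ of them. Each is contained in a unique range for any smaller length.

An *arm* on a window of $N$ vertices, numbered from either end, is a set $\{a\mathbf 1_{[1,t]}:a\in\mathcal Z,\ 0\le t\le N\}$, where $\mathcal Z$ is a range for length $N$. A *line* on a set $I$ is $\mathbb R\mathbf 1_I$. A *model of size $r$* is a sum of $r$ arms and lines on disjoint sets of vertices. The next lemma says that an arm has bounded cost, although its endpoint $t$ is unknown.

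**Lemma 10.** *There is a universal $C_0$ such that $\mathbb E\,e^{\Gamma(\mathcal M)/C_0}\le e^r$ for every model of size $r$.*

*Proof.* The variable $\Gamma(\mathcal M)$ is a sum of independent terms, one for each arm or line and one for the unused coordinates. The last term is Gaussian, with exponential moment at most one if $C_0\ge4$. It suffices to bound the upper tail of every other term by $Ce^{-x/C}$. For a line, the term is at most twice a $\chi^2_2$ variable.

For an arm, restrict all vectors to its window. Let $\theta^0=a^0\mathbf 1_{[1,t^0]}$ be a point of the arm nearest to $\theta^*$. For $\theta=a\mathbf 1_{[1,t]}$ in the arm,
$$\tfrac12\|\theta-\theta^*\|^2\ge\tfrac14\|\theta^0-\theta^*\|^2+\tfrac1{16}\|\theta-\theta^0\|^2 .$$
Up to a term $4\chi_1^2$, we must therefore bound
$$\sup_\theta\Big\{2\langle g,\theta-\theta^0\rangle-\tfrac1{16}\|\theta-\theta^0\|^2\Big\}.$$

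In the lowest range this is at most $4\|g\|_1/N$, whose exponential moment is bounded by Jensen's inequality.

In the highest range, $t=t^0$ contributes at most $16\chi_1^2$. Each of the $N$ other values of $t$ forces $\|\theta-\theta^0\|\ge N$ and confines $\theta-\theta^0$ to a plane. It contributes at most $32\chi_2^2-N^2/32$, and a union bound concludes.

In the range $2^j\le|a|\le2^{j+1}$, write $\theta-\theta^0=y+z$ with
$$y=(a-a^0)\mathbf 1_{[1,t^0]},\qquad z=a(\mathbf 1_{[1,t]}-\mathbf 1_{[1,t^0]}).$$
Then $\|z\|\le2\|\theta-\theta^0\|$, so $\|y\|^2+\|z\|^2\le13\|\theta-\theta^0\|^2$, and we may maximize over $y$ and $z$ separately. The vector $y$ lies on a fixed line and contributes $C\chi^2_1$. The vector $z$ contributes at most $\sup_l(b|S_l|-cb^2l)$, where $b=2^{j+2}$ and $S$ is one of the two Gaussian random walks starting at $t^0$. Since $\exp\{2c(\pm bS_l-cb^2l)\}$ are martingales, this has tail at most $4e^{-2cx}$. ∎

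### 6.4 Proof of the upper bound in Theorem 1

Let $\hat\beta$ be a least squares estimator over $\Theta(s,k)$, and set $u=\hat\beta-\beta^*$. Then $\|Xu\|^2\le2\sigma\langle\epsilon,Xu\rangle$, so
$$\tfrac12\|Xu\|^2\le2\sigma\langle\epsilon,Xu\rangle-\frac n{2\kappa}\|u\|^2 .$$
Of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3). By A1, we may thus replace $\langle\epsilon,Xu\rangle$ by $\sqrt{\kappa n}\langle g,u\rangle$ in the expected supremum over $u\in\Theta(s,k)-\beta^*$. Rescaling the cone $\Theta(s,k)$ by $\sigma\kappa^{3/2}/\sqrt n$ gives
$$nR(s,k)\le2\kappa^2\sigma^2\sup_{\theta^*}\mathbb E\,\Gamma(\Theta(s,k)).\tag{3}$$

Each $\theta\in\Theta(s,k)$ lies in a model of size at most $3m$. Put lines on the junctions in its support and on the runs in threads of kinds (a) and (b). Put arms on the windows of kind (c) that meet the support. We count these models in four steps.

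*1. The junctions and threads that meet the support.* Contract each thread to a vertex. The set to be specified has at most $s$ components, at most $m$ vertices and at most $\nu+2m$ boundary vertices. Choose a root in each component. Then repeatedly ask whether the least undecided neighbor of the current set belongs to it, as in Fomin and Villanger (2012). There are at most $\nu+3m$ questions and $m$ positive answers. Since $m\le k$, the number of possibilities is at most
$$(ep/s)^s\{e(\nu+3m)/m\}^m\le e^{C\psi}.$$

*2. The kinds of the threads, and the windows, orientations and anchors of the arms.* There are at most $C^m$ possibilities.

*3. The runs of kinds (a) and (b).* The former are determined by their sets of first and last vertices, giving at most $(ep/s)^{6s}$ possibilities. The latter have at most $\prod_T|T|^2\le e^{2\eta(s,2k)}\le e^{C\psi}$, by Lemmas 6 and 8.

*4. The ranges.* Choosing them separately gives at most $(C\log(et_G))^{2m}$ possibilities.

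Alternatively, first specify how the junctions in the support are divided among the groups. There are at most $s^m$ ways. There are also at most $\{2e(1+d_G)\}^m$ ways: choose the edges of $F$ among the at most $d_Gm$ edges between these junctions, and say which threads link two junctions in $F$. Then give one range for each group that has an arm, namely the range for its longest window. This determines the ranges of its other arms. If these longest windows have sizes $N_i$, then $\sum N_i\le p$, so there are at most $\prod_i2N_i\le(2ep/s)^s$ choices.

With the best of these descriptions, the number of models is at most $e^{C(\psi+m\Lambda)}$. Lemma 10 and Jensen's inequality give
$$\mathbb E\,\Gamma(\Theta(s,k))\le C(\psi+m\Lambda)\le C\Lambda\psi,$$
and (3) concludes. ∎

### 6.5 Proof of Theorem 2(ii)

Divide the ordinary least squares estimate by $\tau=\sigma\sqrt{\kappa/n}$. This gives $y=\theta^*+g'$, where $\theta^*=\beta^*/\tau$ and $g'$ is centered Gaussian with covariance at most $I_p$. We use penalized model selection in the manner of Birgé and Massart (2001).

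*The estimator.* Let $c_H$ be the number of junctions and windows in a component $H$ of $G$. On $H$, a model is either zero, with weight $0$, or is described as follows.

- Choose a list of $r\ge1$ distinct ranges for length $p$.
- Put a line on every junction.
- On each window $W$, either put an arm whose range contains a member of the list, or partition $W$ into $q_W$ subpaths and put a line on each.

The weight of this description is
$$3r\{\log(ep)+c_H\}+3\sum_{W\text{ partitioned}}q_W\log(e|W|).$$
Let $w(\mathcal M)$ be the sum of the weights over the components. Minimize $\|y-\theta\|^2+C_0w(\mathcal M)$ over $\mathcal M$ and $\theta\in\mathcal M$, and return $\tau\hat\theta$.

The problem separates over components, and there are at most $16p^2$ lists. Given the list, it separates over junctions and windows. An arm is fitted by trying each $t$ and projecting the mean onto the range. A partition is fitted by the usual quadratic-time dynamic program. The total cost is polynomial.

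*The error bound.* Sum $e^{\text{size}-\text{weight}}$ over the non-zero descriptions on $H$. Each junction or window contributes a factor at most $e(2r+1)\le e^{3r}$, which the term $3rc_H$ cancels. The sum is therefore at most $\sum_{r\ge1}(2p)^r(ep)^{-3r}\le1/p$. By Lemma 10,
$$\mathbb E\sum_{\mathcal M}e^{\Gamma(\mathcal M)/C_0-w(\mathcal M)}\le(1+1/p)^p\le e .$$
The sum is convex in the noise, and $g$ can be written as $g'$ plus an independent centered Gaussian vector. So the bound also holds with $g'$ in place of $g$.

If $\theta^*\in\mathcal M^*$, the definition of $\hat\theta$ and Markov's inequality give
$$\tfrac12\|\hat\theta-\theta^*\|^2\le C_0w(\mathcal M^*)+\max_{\mathcal M}\{\Gamma(\mathcal M)-C_0w(\mathcal M)\}\le C_0\{w(\mathcal M^*)+x\}$$
with probability at least $1-e^{1-x}$.

*The weight of the true model.* First, $\eta(s,p)\le s\,\omega(G)$. Indeed, as long as some ear joins two components of $A$, absorb it into $A$. This happens at most $s-1$ times, and every remaining ear is then an ear of a single component. Second, Lemma 7 applied to $\mathbf 1_H$ gives $c_H\le C\{1+\nu(1,p)\}\le C\omega(G)$.

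Suppose that $\theta^*$ has $s_H\ge1$ groups in $H$. List ranges containing their values, so that $r\le s_H$, and apply Lemma 8 to the restriction of $\theta^*$ to $H$. Partition the windows of kinds (a) and (b) into constant subpaths, and use arms on all other windows. Kind (a) contributes at most $Cs_H\log(ep)$ to the weight, and kind (b) at most $C\eta(s_H,p)$. Summing over $H$ gives $w(\mathcal M^*)\le Cs_0(\beta^*)\omega(G)$. Multiplying the error bound by $\kappa\tau^2$ completes the proof. ∎

### 6.6 Geometry of the long-range penalty

**Lemma 11.** *For all $u$, we have $f'(u)\ge-20\sqrt J\|u\|$. Moreover, let $\xi$ be a random vector such that $\langle\xi,\mathbf 1_I\rangle$ is centered and sub-Gaussian with variance proxy $v^2|I|$, for every interval $I$ of every ordering charged by $\mu$. Then there is a $Z\ge0$ with $\mathbb EZ\le Cv\sqrt{JL}$ such that*
$$|\langle\xi,u\rangle|\le12v\sqrt L\,f'(u)+Z\|u\|\qquad\text{for all }u .$$

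*Proof.* First take a single ordering, and identify it with $1,\dots,p$. Let $P$ be the least power of two with $P\ge p$. Extend vectors by zero to $\mathbb Z$, so that
$$f(u)=\sum_{i<j,\ i,j\in\mathbb Z}w(j-i)|u_i-u_j|,\qquad w(r)=|r|^{-3/2}.$$
We allow $u$ to be supported on $[1,P]$. Partition $[1,P]$ into at most $3J$ intervals, called *pieces*, on which $\beta^*$ is constant.

*Step 1: averaging over an interval does not increase $f$.* Suppose $u_i=a+b$ and $u_{i+1}=a-b$. For $j\notin\{i,i+1\}$, convexity gives
$$w(i-j)|u_i-u_j|+w(i+1-j)|u_{i+1}-u_j|\ge\{w(i-j)+w(i+1-j)\}|a-u_j|-|b|\,|w(i-j)-w(i+1-j)|.$$
The subtracted terms telescope to $2|b|$, which is exactly the contribution of the pair $\{i,i+1\}$. So averaging two adjacent coordinates does not increase $f$. Repeated sweeps over an interval converge to the average over that interval, which proves the claim.

Also $f(\mathbf 1_I)=2\sum_{r\ge1}\min\{r,|I|\}r^{-3/2}\le8\sqrt{|I|}$. Averaging $\beta^*+u$ over the pieces, and using the triangle and Cauchy–Schwarz inequalities, we get
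$$\Delta(u):=f(\beta^*+u)-f(\beta^*)+14\sqrt J\|u\|\ge0.\tag{4}$$

*Step 2: depths.* Expand $u=\sum_hu_hh$ in the orthonormal Haar basis of $\mathbb R^P$, and let $Q_h$ be the support of $h$. Let $\rho(i)$ be the distance from $i$ to the complement of its piece in $\mathbb Z$. The function $\rho$ is 1-Lipschitz. Define the depth
$$d(h)=\max\Big\{0,\Big\lfloor\log_2\frac{\min_{Q_h}\rho}{|Q_h|}\Big\rfloor\Big\}.$$
Then $\rho\le2^{d(h)+2}|Q_h|$ on $Q_h$. For each dyadic length $\ell$, at most $C\min\{2^dJ,P/\ell\}$ basis functions have depth at most $d$. Summing over $\ell$,
$$\#\{h:d(h)\le d\}\le C2^dJL.\tag{5}$$
Put
$$a_d=\sum_{d(h)=d}|u_h|,\qquad T_d=\sum_{l\ge d}a_l,\qquad B_d=\sum_{l<d}2^{-(d-l)/2}a_l .$$

*Step 3: for $d\ge9$,*
$$T_d\le4\Delta(u)+C_1B_d.\tag{6}$$
Call *blocks* the maximal supports of Haar functions of depth at least $d$. Let $\ell(i)$ be the length of the block containing $i$, or $0$ if there is none. Within blocks, $\ell(i)\le2^{-d}\rho(i)$.

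Call a pair $i\ne j$ *near* if $|i-j|\le256\max\{\ell(i),\ell(j)\}$. If the maximum is $\ell(i)$, then $|i-j|\le2^{8-d}\rho(i)\le\rho(i)/2$. Hence a near pair lies within one piece, and
$$|i-j|\le2^{9-d}\min\{\rho(i),\rho(j)\}.\tag{7}$$

Split $f=f_{\rm near}+f_{\rm far}$ accordingly. Both parts are seminorms, and $f_{\rm near}(\beta^*)=0$. Write $u=\bar u+\tilde u$, where $\tilde u$ collects the terms of depth at least $d$. Then
$$f(\beta^*+u)\ge f_{\rm near}(u)-f_{\rm far}(\tilde u)-f_{\rm near}(\bar u)+f(\beta^*+\bar u).$$
Applying (4) to $\bar u$, whose norm is at most $\|u\|$, gives
$$\Delta(u)\ge f_{\rm near}(u)-f_{\rm far}(\tilde u)-f_{\rm near}(\bar u).\tag{8}$$
We bound the three terms.

If $d(h)\ge d$ and $Q^-,Q^+$ are the halves of $Q_h$, then
$$|u_h|\le2|Q_h|^{-3/2}\sum_{i\in Q^-,\,j\in Q^+}|u_i-u_j|.$$
These pairs are near, and no pair occurs for two different $h$. Thus $f_{\rm near}(u)\ge T_d/2$.

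For the same $h$,
$$f_{\rm far}(h)\le2\|h\|_1\sum_{r>256|Q_h|}r^{-3/2}\le\tfrac14,$$
so $f_{\rm far}(\tilde u)\le T_d/4$.

If $d(h)<d$, then by (7) any near pair meeting $Q_h$ has $|i-j|\le r_h:=2^{11+d(h)-d}|Q_h|$. Since $\sum_i|h_{i+r}-h_i|\le4r|Q_h|^{-1/2}$,
$$f_{\rm near}(h)\le4|Q_h|^{-1/2}\sum_{r\le r_h}r^{-1/2}\le C2^{-(d-d(h))/2}.$$
So $f_{\rm near}(\bar u)\le CB_d$, and (8) gives (6).

*Step 4: geometric decay.* We iterate (6), as in the hole-filling argument of Widman (1971). Set $V_d=T_d+B_d-4\Delta(u)$. For $d\ge9$, (6) says that $V_d\le(C_1+1)B_d$, and so
$$V_{d+1}=V_d-(1-2^{-1/2})(a_d+B_d)\le\gamma V_d,\qquad\gamma=1-\frac{1-2^{-1/2}}{C_1+1}<1 .$$
By (5), $B_9\le\sum_{l<9}a_l\le C\sqrt{JL}\|u\|$. It follows that, for all $d\ge0$,
$$T_d\le4\Delta(u)+C\gamma^d\sqrt{JL}\|u\|.$$
Let $t_d=\sqrt{1+\min\{d,L\}}$ and $t_{-1}=0$. The increments of $t_d$ lie in $[0,1]$ and sum to at most $\sqrt{2L}$. Therefore
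$$\sum_ht_{d(h)}|u_h|=\sum_{d\ge0}(t_d-t_{d-1})T_d\le6\sqrt L\,\Delta(u)+C\sqrt{JL}\|u\|.\tag{9}$$

*Step 5: the noise.* Each $\xi_h=\langle\xi,h\rangle$ is sub-Gaussian with variance proxy $2v^2$. Set $Z_0^2=\sum_h(|\xi_h|-2vt_{d(h)})_+^2$. By (5),
$$\mathbb EZ_0^2\le Cv^2\sum_he^{-t_{d(h)}^2}\le Cv^2\Big(JL\sum_{d\ge0}2^de^{-d}+Pe^{-L}\Big)\le Cv^2JL .$$
Now $|\langle\xi,u\rangle|\le2v\sum_ht_{d(h)}|u_h|+Z_0\|u\|$. Combine this with (9), replace $u$ by $\varepsilon u$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives the second claim with $Z=Z_0+Cv\sqrt{JL}$. In the same way, (4) gives $f'(u)\ge-14\sqrt J\|u\|$.

For a general $\mu$, apply these bounds to each ordering with $\max\{J,J_o(\beta^*)\}$ in place of $J$, and average. The mean of the square root of this quantity is at most $\sqrt{2J}$. ∎

### 6.7 Proof of Theorem 3

Let $\xi=X^\top(Y-\mathbb EY)/\sqrt n=-\nabla\mathcal L(\beta^*)/\sqrt n$. By A2, Lemma 11 applies with $v=\sigma\sqrt\kappa$. Hence
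$$U=\sup_{\|u\|_X\le1}\{\langle\xi,u\rangle-12v\sqrt L\,f'(u)\}$$
has mean at most $Cv\sqrt{JL}$. As in Bellec et al. (2018), we now use concentration. Since $U$ is a convex 1-Lipschitz function of $Y$, in both models $\mathbb P(U>\mathbb EU+\sigma z)\le e^{-z^2/2}$ (Boucheron et al., 2013, Theorems 5.6 and 6.10). So $U\le C_2v\sqrt{JL}$ with probability at least $1-e^{-JL}$.

Work on this event. Let $u=t(\hat\beta-\beta^*)$, with $t\in(0,1]$ as large as possible subject to $\|u\|_X\le\delta$. By convexity, the criterion is no larger at $\beta^*+u$ than at $\beta^*$. Thus $\mathcal B(u)+\lambda f'(u)\le\sqrt n\langle\xi,u\rangle$, which gives
$$\mathcal B(u)+(K-12)v\sqrt{nL}\,f'(u)\le C_2v\sqrt{nJL}\,\|u\|_X .$$
Take $K_0=12+C_2$. As $\mathcal B(u)\ge0$, we get $f'(u)\le\sqrt J\|u\|_X$, so A3 applies. With the lower bound on $f'$ from Lemma 11,
$$\phi n\|u\|_X^2\le CKv\sqrt{nJL}\,\|u\|_X .$$
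This is the claimed bound for $u$. It implies $\|u\|_X<\delta$, so $t=1$. ∎

### 6.8 Proofs of Proposition 4 and Corollary 5

Part (i) of Proposition 4 follows from $\mathcal B(u)=\frac12\|Xu\|^2$.

In part (ii), constants may depend on $\kappa_0$ and $b$. Assumption A2 follows from $\mathbb P(\chi_n^2>2n)\le e^{-n/8}$ and a union bound over at most $p^4$ intervals.

For A3, let $\mathcal T=\{u:\|u\|\le1,\ f'(u)\le\sqrt J\}$. By Lemma 11,
$$W:=\mathbb E\sup_{u\in\mathcal T}|x_1^\top u|\le C\sqrt{JL}.$$
The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) gives
$$\mathbb E\sup_{u\in\mathcal T}\big|\|Xu\|-\sqrt n\|\Sigma^{1/2}u\|\big|\le CW .$$
By Gaussian concentration, this supremum is at most $\sqrt n/2$ with probability at least $1-e^{-cn}$. On that event, every $u$ with $\|u\|_X=1$ and $f'(u)\le\sqrt J$ belongs to the deterministic set $\mathcal T'=\{u\in\mathcal T:\|u\|\ge1/(2\sqrt{\kappa_0})\}$.

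Put $\chi_i(u)=\mathbf 1\{|x_i^\top\beta^*|\le M\}\min\{(x_i^\top u)^2,1\}$. Take $M=\infty$ in the linear case and a large constant in the logistic case, so that $\mathbb E\chi_i(u)\ge c$ on $\mathcal T'$. By symmetrization and contraction, the expected uniform deviation of $n^{-1}\sum_i\chi_i(u)$ from its mean is at most $CW/\sqrt n$. The bounded differences inequality then gives $\inf_{\mathcal T'}\sum_i\chi_i(u)\ge cn/2$ with probability at least $1-e^{-cn}$.

Finally, $\mathcal B(tu)\ge ct^2\sum_i\chi_i(u)$. In the linear case this holds for all $t$. In the logistic case it holds for $0\le t\le1$, because $\log(1+e^z)$ is convex and its second derivative is bounded below on $|z|\le M+1$. This proves A3. ∎

For Corollary 5(i), depth-first search traverses each thread consecutively, so each run is an interval. Lemma 7 gives the first two bounds on $J_o$ and the comparison with $\psi$.

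Within a component, the tree paths joining consecutive vertices of the ordering use each tree edge at most twice. So the number of changes along the ordering is at most twice the number of tree edges with unequal coefficients (Madrid Padilla et al., 2018). At most $s_0$ components meet the support, which gives the third bound. On the chain, $J_o=s_0$ by definition.

For part (ii), $r_{j\ell}$ is the probability that a uniform spanning tree contains the edge $(j,\ell)$. By Carathéodory's theorem, some distribution on at most $|E|+1\le p^2$ spanning trees has the same edge probabilities. Let $\mu$ be the law of their depth-first orderings. The preceding argument gives $\mathbb E_\mu J_o(\beta^*)\le1+2S$. ∎
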